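# Back to Softmax: Which f-Softargmax Policy Gradients Converge in Self-Play?

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies parameterized by an f-softargmax, and Tsallis policies in particular, have been proposed as better-conditioned replacements for softmax. We show that self-play reverses this ranking. Within a class of smooth full-support generators that includes KL, Tsallis and Jensen–Shannon, the regularized policy gradient flow converges in all symmetric zero-sum matrix games, for all reference policies and positive temperatures, *if and only if the parameterization is softmax*. Every other generator in the class cycles at all small positive temperatures in some weighted rock–paper–scissors game, with exploitability bounded away from zero. In symmetric games with $K$ actions, softmax REINFORCE self-play with a log-barrier has a last iterate of expected exploitability at most $\epsilon$ after $O(K^2\epsilon^{-4}\log(K/\epsilon))$ games. Two separate softmax learners can have periodic orbits. After we add a penalty on their log-normalizers, they reach an expected gap of $\epsilon$ in $\widetilde O(N^9\epsilon^{-4})$ games, with equal step sizes, in every two-player zero-sum game with perfect recall and $N$ information set–action pairs.

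## 1 Introduction

Labbi et al. (2026) proposed to choose the parameterization of a policy together with its regularizer. A divergence generator $f$ defines both an f-softargmax map and an f-divergence. With the Tsallis pair, their sample complexity bound for discounted MDPs is polynomial, whereas their bound for softmax with entropy is exponential. Their update differs from mirror descent by a preconditioner, and they leave adversarial settings open.

The missing preconditioner matters more in games. A single agent ascends one objective, so every parameterization gives a monotone flow. In a zero-sum game, the dynamics rotate around the equilibrium. Convergence proofs for mirror descent control this rotation with a Bregman divergence, and a plain gradient step on the logits has no evident substitute for it. Yet that step is what self-play training uses, for instance in learning from pairwise preferences (Munos et al., 2024; Calandriello et al., 2024). We therefore ask: *for which generators does plain policy gradient converge in self-play?*

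We make three contributions.

- **A characterization of softmax.** Under Assumption A below, softmax is the only f-softargmax whose regularized self-play flow converges in all symmetric zero-sum matrix games (Theorem 4.1). The answer is the same for every regularizer in the class, coupled or not. Three actions suffice for failure. For Tsallis policies, failure occurs from the uniform initial policy.
- **Last-iterate rates for plain REINFORCE.** In symmetric matrix games, softmax with a log-barrier needs $\widetilde O(K^2\epsilon^{-4})$ games (Theorem 5.1). It uses one game per update, with no projection, preconditioning, importance weights or averaging.
- **Independent learners and imperfect information.** With separate logits for the two players, even softmax with entropy is not globally convergent (Proposition 4.4). With a log-barrier term and a quadratic penalty on the log-normalizers, we obtain a single-time-scale last-iterate guarantee in all finite two-player zero-sum games with perfect recall. A different tuning gives $\widetilde O(\sqrt T)$ regret against arbitrary opponents (Theorem 5.2).

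## 2 Related Work

**Regularized learning in games.** Last-iterate guarantees are known for updates in policy space (Perolat et al., 2021; Sokota et al., 2023; Ota et al., 2026). With bandit feedback, Fiegel et al. (2025; 2026) obtain the rate $t^{-1/4}$ using mirror descent, in the later paper with the log-barrier. We obtain the same exponent, for a prescribed accuracy, from Euclidean steps on the logits. Log-barrier mirror descent for bandits and games goes back to Foster et al. (2016).

**Unpreconditioned policy gradients in games.** The guarantees of Daskalakis et al. (2020), Zeng et al. (2022) and Kalogiannis & Farina (2025) use widely separated step sizes for the two players. A policy playing against itself cannot separate them. Tiapkin et al. (2025) stabilize parameterized self-play with a proximal scheme. Vlatakis-Gkaragkounis et al. (2021) treat hidden convex–concave games whose output coordinates have separate parameters, which excludes a common normalizer. Hennes et al. (2020) observed that softmax policy gradient adapts poorly to changing opponents and replaced its update.

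**Reparameterization and geometry.** Amid & Warmuth (2020), Li et al. (2022) and Ghai et al. (2022) study when gradient descent simulates mirror descent. Our use of Lie brackets follows Li et al. (2022). Mertikopoulos & Sandholm (2018) prove convergence of game dynamics induced by Hessian metrics. Our softmax potential is, up to exponentiation, a logarithmic divergence of Pal & Wong (2018). Kainth et al. (2024) relate such divergences to time-changed mirror flows. Our penalty is the z-loss (Chowdhery et al., 2023) at initial decisions and the flow-matching loss of Bengio et al. (2021) at later ones.

## 3 Background

**Symmetric games.** A symmetric zero-sum game is a matrix $R=-R^\top\in[-1,1]^{K\times K}$, with $K\ge2$. The exploitability of a policy is $\mathrm{gap}(\pi)=\max_a(R\pi)_a\ge0$. It vanishes exactly at Nash policies. Products, quotients and functions of vectors are taken coordinatewise. We write $\mathcal T=\{v\in\mathbb R^K:\sum_av_a=0\}$.

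**Generators.** We use the following class.

**Assumption A.** *The generator satisfies $f\in C^4(0,\infty)$, $f(1)=0$, $f''>0$, $f'(0^+)=-\infty$ and $\inf_{(0,1]}f''>0$.*

The class contains KL, with $f''(u)=1/u$, and Jensen–Shannon. It also contains the Tsallis generators $f''(u)=u^{\alpha-2}$ for all $\alpha<1$, including the log-barrier $\alpha=0$.

For a full-support reference policy $q$, let $\mathrm D^f(\pi\|q)=\sum_aq_af(\pi_a/q_a)$. The f-softargmax policy (Roulet et al., 2025; Labbi et al., 2026) is
$$\pi_\theta=\arg\max_\pi\{\langle\pi,\theta\rangle-\mathrm D^f(\pi\|q)\}.$$
With $u=\pi_\theta/q$, it is characterized by $f'(u_a)=\theta_a-\mu$ for a normalizer $\mu$. The map $\theta\mapsto\pi_\theta$ is a diffeomorphism from $\mathcal T$ onto the open simplex, and it sends $0$ to $q$. Define
$$\omega=1/f'',\qquad w_a=q_a\omega(u_a),\qquad p=w\Big/\sum_aw_a,\qquad \tilde r=r-\langle p,r\rangle\mathbf 1 .$$
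Implicit differentiation in a direction $v$ gives $du=\omega(u)\tilde v$. The Jacobian of $\pi_\theta$ is therefore the symmetric matrix $H=H(\theta)$ with $Hr=w\tilde r$. Its kernel is $\mathbb R\mathbf 1$, and it is positive definite on $\mathcal T$.

**Self-play.** Let $h$ be a second generator, used for regularization. The coupled choice is $h=f$. The learner ascends $\langle\pi_\theta,R\bar\pi\rangle-\lambda\mathrm D^h(\pi_\theta\|q)$, where the opponent $\bar\pi$ is a frozen copy of the current policy:
$$\dot\theta=H(\theta)\big(R\pi_\theta-\lambda h'(u)\big),\qquad\theta\in\mathcal T.\tag{1}$$
Two independent learners with identical settings and initial logits also follow (1).

For $\lambda>0$, the rest points are the policies at which $R\pi-\lambda h'(\pi/q)$ is a constant vector. One exists by Brouwer's theorem, applied to the h-softargmax of $R\pi/\lambda$. Call it $\pi^\lambda$. Antisymmetry of $R$ gives, for $\pi\ne\pi^\lambda$,
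$$\langle\pi-\pi^\lambda,R\pi-\lambda h'(\pi/q)\rangle=-\lambda\langle\pi-\pi^\lambda,h'(\pi/q)-h'(\pi^\lambda/q)\rangle<0.\tag{2}$$
Hence this *regularized equilibrium* is unique.

## 4 Self-Play with f-Softargmax Parameterizations

Our main result determines when (1) converges.

**Theorem 4.1.** *Let $f$ and $h$ satisfy Assumption A.*

*(a) Suppose that $uf''(u)$ is constant, so that $\pi_\theta$ is a softmax. For all $K$, $q$, $R$, $\lambda>0$ and all initial logits, the policy in (1) converges to $\pi^\lambda$.*

*(b) Otherwise, there are a reference policy $q$ and a symmetric game $R$ on three actions, a closed disc $B\subset\mathcal T$ with $0\notin B$, and constants $\lambda_0,c>0$, such that every solution of (1) starting outside $B$ has the following properties.*

1. *Under any continuous schedule $0\le\lambda(t)\le\lambda_0$, its exploitability is at least $c$ at all times.*
2. *For constant $\lambda\in(0,\lambda_0]$, its limit set is a nonconstant periodic orbit.*
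3. *For every constant $\lambda\ge0$, it satisfies $\limsup_{t\to\infty}\mathrm{gap}(\pi_{\theta(t)})\ge c$.*

*The game, reference and disc depend only on $f$. For every Tsallis generator with $\alpha<1$, one can take $q$ uniform.*

We prove (a) in Appendix A and (b) in Appendix B. Since $0\notin B$, part (b) covers the standard initialization at the reference policy.

**Why softmax is special.** A fixed reward vector $r$ moves the logits along the field $V_r=H(\theta)r$. The corresponding fields of mirror descent commute. Policy gradient fields generally do not, and their defect has a closed form.

**Lemma 4.2.** *Let $k=\omega'(u)$ and $m(r)=\langle p,Hr\rangle$. Then*
$$[V_r,V_s]:=DV_s[V_r]-DV_r[V_s]=H\Big(k\,\big(m(s)\tilde r-m(r)\tilde s\big)\Big).$$

Here $m(r)$ is the speed of the normalizer $\mu$ under the reward $r$. For softmax, $k$ is constant and the defect only changes the speed of time. In self-play both seats share this change, so it does not affect the orbits. For other generators, the defect can make the rotation spiral outward.

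***Remark* 4.3** (Small steps). If the field in (1) is bounded, as it is for coupled Tsallis, property 1 also holds for exact gradient steps of sufficiently small size. See Appendix B.3.

**Separate learners.** In an asymmetric game, each softmax player has its own change of time. With entropy regularization, the flow is
$$\dot\theta^1=H(\theta^1)(R\pi^2-\lambda\theta^1),\qquad\dot\theta^2=H(\theta^2)(-R^\top\pi^1-\lambda\theta^2).\tag{3}$$

**Proposition 4.4.** *For every sufficiently small $\lambda>0$, there is $R\in[-1,1]^{3\times3}$ for which the softmax flow (3) has a nonconstant periodic orbit.*

We prove this in Appendix C. We do not claim that these orbits attract. Together with Theorem 4.1(b), the proposition shows that no coupled pair satisfying Assumption A makes independent learners with equal rates globally convergent in all zero-sum matrix games.

## 5 Convergence Analysis of Softmax REINFORCE

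**Symmetric games.** Theorem 4.1 forces the parameterization but leaves the regularizer free. We use $\pi_t=\mathrm{softmax}(\theta_t)$ with the log-barrier $\lambda\sum_a\log\pi_a$. Draw actions $A_t,B_t$ independently from $\pi_t$, and observe $U_t\in[-1,1]$ with conditional mean $R_{A_tB_t}$. Averaging the REINFORCE estimators (Williams, 1992) of the two seats gives
$$\theta_{t+1}=\theta_t+\eta\Big(\tfrac12U_t(\mathbf 1_{A_t}-\mathbf 1_{B_t})+\lambda(\mathbf 1-K\pi_t)\Big),\qquad\theta_0=0.\tag{4}$$

**Theorem 5.1.** *Let $\epsilon\in(0,1]$, $\lambda=\epsilon/(2K)$ and $\eta=\lambda\epsilon^2/320$. In every symmetric zero-sum matrix game, the iterates (4) satisfy $\mathbb E[\mathrm{gap}(\pi_t)]\le\epsilon$ for all*
$$t\ge2560\,K^2\epsilon^{-4}\log(128K/\epsilon^3).$$

We prove this in Appendix A.

**Games with imperfect information.** Consider a finite two-player zero-sum extensive-form game with chance moves and perfect recall. Player 1 receives $U\in[-1,1]$. Without loss of generality, each information set $s$ has at least two actions. Let $N$ be the total number of pairs $(s,a)$.

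Let $\mathrm{pa}(s)$ be the last pair played before $s$ by its owner, or $\varnothing$ if there is none. The realization plan of a profile $\pi$ is $x(s,a)=x(\mathrm{pa}(s))\pi(a|s)$, with $x(\varnothing)=1$. The expected payoff $\mathsf v(x^1,x^2)$ is affine in each player's plan (von Stengel, 1996). Set
$$\Gamma(x',x)=\mathsf v(x'^1,x^2)-\mathsf v(x^1,x'^2)=-\Gamma(x,x'),\qquad\mathrm{gap}(\pi)=\max_{x'}\Gamma(x',x).$$

Lemma 4.2 attributes the defect to the motion of the normalizers, so we constrain them. For $\pi(\cdot|s)=\mathrm{softmax}(\theta(s,\cdot))$ and $\theta(\varnothing)=0$, define
$$e_s(\theta)=\log\sum_a\exp\theta(s,a)-\theta(\mathrm{pa}(s)),\qquad\mathcal L(\theta)=\tfrac12\|e(\theta)\|_2^2 .$$
The penalty vanishes exactly when $\theta=\log x$. Every full-support policy has such logits, so the penalty favors no policy. For these logits, $\lambda\sum_{s,a}\theta(s,a)$ is the log-barrier of the realization plan.

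> **Algorithm 1: Anchored REINFORCE**
>
> **Initialization.** Let $n(s,a)$ count the owner's pairs at or after $(s,a)$. Set $\pi_0(a|s)\propto n(s,a)$ and $\theta_0=\log x_0$.
>
> **For** $t=0,1,\dots$
> 1. Play one game with $\pi_t$.
> 2. Each player forms its block of $g_t$ as its payoff times $\sum\nabla_\theta\log\pi_t(a|s)$, summed over its own moves.
> 3. Set $\theta_{t+1}=\theta_t+\eta(g_t+\lambda\mathbf 1)-N^{-1}\nabla\mathcal L(\theta_t)$.

Apart from the constants $N,\eta,\lambda$, each player uses only its own decision tree, moves and payoff.

**Theorem 5.2.** *Let $M=28N^5$.*

*(a) Let $\epsilon\in(0,1]$. Suppose both players run Algorithm 1 with $\lambda=\epsilon/(2N)$ and $\eta=\lambda\epsilon^2/(384MN^2)$. Then $\mathbb E[\mathrm{gap}(\pi_t)]\le\epsilon$ for all $t\ge CN^9\epsilon^{-4}\log(N/\epsilon)$, where $C$ is an absolute constant.*

*(b) Suppose player 1 runs Algorithm 1 with $\eta\le1/(2M)$ and $\lambda=M\eta$, while the opponent's plan $x_t^2$ depends arbitrarily on the past. For every fixed plan $x'$ of player 1,*
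$$\mathbb E\sum_{t<T}\big[\mathsf v(x',x_t^2)-\mathsf v(x_t^1,x_t^2)\big]\le\frac{N^2+N\log T}{\eta}+MN\eta T+2 .$$
*For $T\ge2$ and $\eta=\min\{N^{-2}T^{-1/2},1/(2M)\}$, the regret is $O(N^4\sqrt T\log T)$.*

We prove this in Appendix D. Neither bound involves chance probabilities or an exploration assumption.

## 6 Conclusion

In self-play, the parameterization and the regularizer have different roles. Within the class considered, softmax alone makes the flow converge in all symmetric zero-sum matrix games. A log-barrier then gives polynomial rates, and a penalty on the normalizers extends them to independent learners with imperfect information.

Our results are tabular, and the counterexamples use exact gradients. The rates use step sizes tuned to the target accuracy, and we have not optimized the powers of $N$. It remains open whether (3) can fail from an open set of initial conditions.

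## References

- Amid, Warmuth. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.
- Bengio, Jain, Korablyov, Precup, Bengio. Flow network based generative models for non-iterative diverse candidate generation. NeurIPS, 2021.
- Calandriello et al. Human alignment of large language models through online preference optimisation. ICML, 2024.
- Chowdhery et al. PaLM: Scaling language modeling with pathways. JMLR, 2023.
- Daskalakis, Foster, Golowich. Independent policy gradient methods for competitive reinforcement learning. NeurIPS, 2020.
- Fiegel, Ménard, Kozuno, Valko, Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. ICML, 2025.
- Fiegel et al. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. Preprint, 2026.
- Foster, Li, Lykouris, Sridharan, Tardos. Learning in games: Robustness of fast convergence. NeurIPS, 2016.
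- Ghai, Lu, Hazan. Non-convex online learning via algorithmic equivalence. NeurIPS, 2022.
- Hennes et al. Neural replicator dynamics. AAMAS, 2020.
- Kainth, Wong, Rudzicz. Conformal mirror descent with logarithmic divergences. Information Geometry, 2024.
- Kalogiannis, Farina. Policy gradient methods converge globally in imperfect-information extensive-form games. NeurIPS, 2025.
- Kielhöfer. *Bifurcation Theory*, 2nd ed. Springer, 2012.
- Labbi, Tiapkin, Mangold, Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with f-softargmax parameterization & coupled regularization. arXiv:2601.12604, 2026.
- Li, Wang, Lee, Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. NeurIPS, 2022.
- Mertikopoulos, Sandholm. Riemannian game dynamics. Journal of Economic Theory, 2018.
- Munos et al. Nash learning from human feedback. ICML, 2024.
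- Ota, Osa, Omura, Harada. Revisiting regularized policy optimization for stable and efficient reinforcement learning in two-player games. arXiv:2602.10894, 2026.
- Pal, Wong. Exponentially concave functions and a new information geometry. Annals of Probability, 2018.
- Perolat et al. From Poincaré recurrence to convergence in imperfect information games. ICML, 2021.
- Roulet, Liu, Vieillard, Sander, Blondel. Loss functions and operators generated by f-divergences. ICML, 2025.
- Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. ICLR, 2023.
- Tiapkin et al. Accelerating Nash learning from human feedback via mirror prox. Preprint, 2025.
- Vlatakis-Gkaragkounis, Flokas, Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. NeurIPS, 2021.
- von Stengel. Efficient computation of behavior strategies. Games and Economic Behavior, 1996.
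- Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.
- Zeng, Doan, Romberg. Regularized gradient descent ascent for two-player zero-sum Markov games. NeurIPS, 2022.

# Appendix

## A A Potential for Softmax

Let $\psi(v)=\exp(v)-1-v\ge0$. We use $\exp(-v)\le1-v+v^2$ for $|v|\le1$.

**Lemma A.1.** *For all $\theta,v$, we have $\|\mathrm{softmax}(\theta+v)-\mathrm{softmax}(\theta)\|_1^2\le4\sum_a\psi(v_a)$.*

*Proof.* Along the segment, the derivative of the policy has $\ell_1$ norm $\sum_a\pi_a|v_a-\langle\pi,v\rangle|\le\|v\|_\infty$. The distance is thus at most $\min(\|v\|_\infty,2)$. Finally, $\psi(z)\ge\min(|z|,2)^2/4$ for all real $z$. ∎

Fix a full-support target $\pi^*$, and let $\pi=\mathrm{softmax}(\theta)$. Set
$$y=\pi^*/\pi,\qquad\varrho=\Big(\prod_ay_a\Big)^{1/K},\qquad\Phi(\theta)=\frac1{K\varrho}\sum_ay_a-1 .$$
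The vector $v=\log(y/\varrho)$ is the orthogonal projection of $\log\pi^*-\theta$ onto $\mathcal T$, and $K\Phi=\sum_a\psi(v_a)$. Hence $\Phi$ is nonnegative, vanishes only at $\pi^*$, and has compact sublevel sets in $\mathcal T$. For $\Delta\in\mathcal T$,
$$\Phi(\theta+\Delta)=\frac1{K\varrho}\sum_ay_a\exp(-\Delta_a)-1 .\tag{5}$$
Since $Hr=\pi(r-\langle\pi,r\rangle\mathbf 1)$, it follows that
$$D\Phi[Hr]=\frac{\langle\pi-\pi^*,r\rangle}{K\varrho}.\tag{6}$$

**Proof of Theorem 4.1(a).** If $f''(u)=c/u$, the substitution $\theta\mapsto\theta/c+\log q$ and a constant rescaling of time reduce the parameterization to the standard softmax. Take $\pi^*=\pi^\lambda$. By (2) and (6), $\dot\Phi<0$ except at $\pi^\lambda$. Sublevel sets are compact, so Lyapunov's theorem gives global convergence. ∎

**Proof of Theorem 5.1.** Let $\pi^*$ be the regularized equilibrium for $h=-\log$, the uniform reference and temperature $K\lambda$. The vector $R\pi^*+\lambda/\pi^*$ is constant. Its inner product with $\pi^*$ identifies the constant:
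$$R\pi^*+\lambda/\pi^*=\lambda K\mathbf 1.$$
Consequently $\mathrm{gap}(\pi^*)\le\lambda K$, $\min_a\pi^*_a\ge\lambda/2$, and
$$\langle\pi^*,R\pi\rangle=-\langle\pi,R\pi^*\rangle=\lambda\sum_a(1/y_a-1).$$

Condition on the past, and let $\Delta\in\mathcal T$ be the increment in (4). Using $\lambda K\le1$, we have $|\Delta_a|\le1$ and
$$\mathbb E\Delta_a=\eta\big(\pi_a(R\pi)_a+\lambda-\lambda K\pi_a\big),\qquad\mathbb E\Delta_a^2\le\eta^2(3\pi_a+2\lambda^2).$$
The AM–GM inequality gives $K^{-1}\sum_a1/y_a\ge1/\varrho$. Therefore
$$\frac1{K\varrho}\sum_ay_a\,\mathbb E\Delta_a=\frac{\eta\lambda}{K\varrho}\sum_a\Big(y_a+\frac1{y_a}-2\Big)\ge\eta\lambda\Big(\Phi+(1-1/\varrho)^2\Big).$$
By (5),
$$\mathbb E\,\Phi(\theta+\Delta)\le\Phi-\eta\lambda\big(\Phi+(1-1/\varrho)^2\big)+\eta^2\Big(\frac3{K\varrho}+2\lambda^2(1+\Phi)\Big).$$
Now use $1/\varrho\le5/4+(1-1/\varrho)^2$, $3\eta/K\le\lambda$, $\eta\lambda\le1/4$ and $2\lambda^2\le1/K$. They give
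$$\mathbb E\,\Phi(\theta+\Delta)\le(1-\eta\lambda/2)\Phi+5\eta^2/K.$$
At the uniform policy, $K\Phi\le1/\min_a\pi_a^*\le2/\lambda$. Hence, for the stated values of $t$,
$$K\,\mathbb E\Phi(\theta_t)\le\frac2\lambda\exp(-\eta\lambda t/2)+\frac{10\eta}\lambda\le\frac{\epsilon^2}{16}.$$
By Lemma A.1,
$$\mathrm{gap}(\pi_t)\le\lambda K+\|\pi_t-\pi^*\|_1\le\epsilon/2+2\sqrt{K\Phi(\theta_t)}.$$
Jensen's inequality completes the proof. ∎

## B Cycling for All Other Generators

We first express the commutation defect as a one-form $\tau$. We then show that $d\tau$ is nonzero somewhere unless the parameterization is softmax. Finally, we place a Nash policy at such a point and show that it repels the unregularized flow.

### B.1 The commutation defect

**Proof of Lemma 4.2.** In a direction $v$, we have $dw=kw\tilde v$, while $\tilde s$ changes by a multiple of $\mathbf 1$. Thus $DV_s[v]=w(k\tilde v\tilde s+c\mathbf 1)$ for some scalar $c$. Its coordinates sum to zero, so $DV_s[v]=H(k\tilde v\tilde s)$. For $v=Hr$, we have $\tilde v=w\tilde r-m(r)\mathbf 1$. On antisymmetrizing in $r$ and $s$, the terms $kw\tilde r\tilde s$ cancel. ∎

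From now on, $K=3$. The map $\mathcal Kr=k\tilde r$ acts on the plane $\mathbb R^3/\mathbb R\mathbf 1$ with trace $\sum_ak_a(1-p_a)$. On a plane, every alternating bilinear map $b$ satisfies
$$b(\mathcal Kr,s)+b(r,\mathcal Ks)=(\operatorname{tr}\mathcal K)\,b(r,s).$$
Apply this to $b(r,s)=m(s)r-m(r)s$. Lemma 4.2 becomes
$$[V_r,V_s]=\tau(V_s)V_r-\tau(V_r)V_s,\qquad\tau(V_r):=(\operatorname{tr}\mathcal K)\,m(r)-m(\mathcal Kr).\tag{7}$$
If $v=Hr$, then $H\mathcal Kr=kv-\langle k,v\rangle p$. So $\tau$ is the $C^1$ one-form on $\mathcal T$ given by
$$\tau(v)=\sum_ak_a\Big[(1-p_a)\langle p,v\rangle-(p_a-\|p\|_2^2)v_a\Big].\tag{8}$$

### B.2 The form is always closed only for softmax

**Lemma B.1.** *If $uf''(u)$ is not constant, then $d\tau\neq0$ for some $q$ and $\theta$. For Tsallis generators with $\alpha<1$, one can take $q$ uniform.*

*Proof.* Let $\ell=\omega(u)\omega''(u)$. In a direction $v$,
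$$dk_a=\ell_a\tilde v_a,\qquad dp_a=p_a\Big(k_a\tilde v_a-\sum_bp_bk_b\tilde v_b\Big).$$
Use the coordinates $z_1=\theta_1-\theta_2$ and $z_2=\theta_3$ on $\mathcal T$. Then $d\tau=C(p,k,\ell)\,dz_1\wedge dz_2$ for a polynomial $C$ that does not depend on $f$ or $q$.

*The polynomial at $p_3=0$.* There $dp_3=0$, so we may substitute $p_3=0$ in (8) before differentiating. With $\delta=p_1-p_2$ and $\sigma=p_1p_2(k_1p_2+k_2p_1)$, we obtain
$$\tau=\tfrac12k_3\delta\,dz_1+\big(\tfrac12k_3\delta^2-k_1p_2^2-k_2p_1^2\big)dz_2,$$
$$dp_1=-dp_2=\sigma\,dz_1,\quad dk_1=\ell_1p_2\,dz_1,\quad dk_2=-\ell_2p_1\,dz_1,\quad dk_3=\tfrac12\ell_3(3\,dz_2-\delta\,dz_1).$$
Since $\delta(3+\delta^2)/4=p_1^3-p_2^3$, this gives
$$C=(\ell_2-\ell_3)p_1^3-(\ell_1-\ell_3)p_2^3+2\sigma\big[(k_1-k_3)p_2-(k_2-k_3)p_1\big].\tag{9}$$

*General generators.* Suppose that $d\tau=0$ for all $q$ and $\theta$. Fix positive numbers with $q_1+q_2=q_1u_1+q_2u_2=1$, and any $u_3>0$. Give the third action reference mass $\varepsilon$. Multiply $q_1,q_2$ by $1-\varepsilon$, and multiply $u_1,u_2$ by $(1-\varepsilon u_3)/(1-\varepsilon)$. This defines a valid reference and policy for small $\varepsilon$. Letting $\varepsilon\to0$ shows that (9) vanishes for all the chosen values.

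Now let $q_2\to0$ with $u_2,u_3$ fixed. Then $u_1\to1$ and $p_2\to0$, so $\ell_2=\ell_3$. Hence $\omega\omega''$ is constant.

Suppose this constant is nonzero. Then $\omega'$ is strictly monotone, and varying $u_3$ in (9) forces $\sigma\delta=0$. Choose $u_2$ with $\omega'(u_2)\ne0$ and take $q_2$ small. Then $\sigma\delta\neq0$, a contradiction.

Thus $\omega(u)=c_1u+c_0$. The condition $f'(0^+)=-\infty$ means that $\int_0^1du/\omega=\infty$, which forces $c_0=0$. So $uf''(u)$ is constant.

*Tsallis generators.* Here
$$\omega=u^{2-\alpha},\qquad k=(2-\alpha)u^{1-\alpha},\qquad\ell=(2-\alpha)(1-\alpha)u^{2-2\alpha}.$$
Take $q$ uniform and let $u_3\to0$. Then $p_3,k_3,\ell_3\to0$, and $C$ tends to
$$\ell_2p_1^3-\ell_1p_2^3+2p_1p_2(k_1^2p_2^2-k_2^2p_1^2),\qquad u_1+u_2=3.$$
As $u_2\to0$, we have $p_2\asymp u_2^{2-\alpha}$ and $k_2^2\asymp\ell_2$. The expression is therefore $\ell_2(1+o(1))>0$. ∎

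### B.3 Proof of Theorem 4.1(b)

By Lemma B.1 and continuity, choose $q$ and $\theta^\circ\ne0$ with $d\tau(\theta^\circ)\neq0$. Let $\pi^\circ=\pi_{\theta^\circ}$ and
$$R=\pm\begin{pmatrix}0&-\pi_3^\circ&\pi_2^\circ\\ \pi_3^\circ&0&-\pi_1^\circ\\-\pi_2^\circ&\pi_1^\circ&0\end{pmatrix},$$
with the sign fixed below. The kernel of $R$ is $\mathbb R\pi^\circ$. If $R\pi\le0$, then $\langle\pi^\circ,R\pi\rangle=0$ forces $R\pi=0$. So $\pi^\circ$ is the unique Nash policy. Let $X=HR\pi_\theta$ be the unregularized field.

**A one-form that annihilates the flow.** For fixed $z\in\mathcal T$, define $\beta_z=\langle H^{-1}z,d\theta\rangle$, with the inverse taken on $\mathcal T$. The function $\beta_z(V_r)=\langle z,r\rangle$ is constant in $\theta$. Cartan's formula and (7) give
$$d\beta_z(V_r,V_s)=-\beta_z([V_r,V_s])=(\tau\wedge\beta_z)(V_r,V_s).$$
The fields $V_r$ span $\mathcal T$, so $d\beta_z=\tau\wedge\beta_z$.

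Let $\beta=\langle H^{-1}(\pi_\theta-\pi^\circ),d\theta\rangle$. Because $d\pi_\theta=H\,d\theta$, differentiating the factor $\pi_\theta$ contributes $\sum_ad\theta_a\wedge d\theta_a=0$ to $d\beta$. Hence
$$d\beta=\tau\wedge\beta,\qquad\beta(X)=\langle\pi_\theta-\pi^\circ,R\pi_\theta\rangle=0.$$

**A function that increases along the flow.** Use orthonormal coordinates $\xi=\theta-\theta^\circ$ on $\mathcal T$, and put $\chi=\xi_1d\xi_2-\xi_2d\xi_1$. We have $\beta=\langle\xi,d\xi\rangle+O(|\xi|^2)$. Split the derivative of $\tau$ at $0$ into its symmetric and antisymmetric parts. This gives
$$\tau=d\phi+\kappa\chi+o(|\xi|),$$
where $\phi$ is a quadratic polynomial with $\phi(0)=0$, and $\kappa\ne0$ because $d\tau(\theta^\circ)\ne0$. The form $\hat\beta=\exp(-\phi)\beta$ then satisfies
$$d\hat\beta=(\tau-d\phi)\wedge\hat\beta=\big(-\kappa|\xi|^2+o(|\xi|^2)\big)d\xi_1\wedge d\xi_2 .$$
Define $L(\xi)=\int_0^1\hat\beta_{t\xi}(\xi)\,dt$. This function is $C^2$, with zero gradient and identity Hessian at $0$. The Poincaré homotopy formula gives
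$$\hat\beta-dL=\int_0^1t\,(d\hat\beta)_{t\xi}(\xi,\cdot)\,dt=\Big(-\frac\kappa4|\xi|^2+o(|\xi|^2)\Big)\chi .$$
The linearization of $X$ is the antisymmetric map $HRH$, evaluated at $\theta^\circ$. It is nonzero because $\ker R$ is transversal to $\mathcal T$. Thus $\chi(X)=\nu|\xi|^2+O(|\xi|^3)$ with $\nu\ne0$. Choose the sign of $R$ so that $\kappa\nu>0$. Since $\hat\beta(X)=0$,
$$dL(X)=\tfrac14\kappa\nu|\xi|^4+o(|\xi|^4)>0\qquad\text{for small }\xi\ne0.$$

Work in a small ball around $\theta^\circ$ on which $L$ is strictly convex. For small $l>0$, the set $B=\{L\le l\}$ in this ball is a closed disc that excludes $\theta=0$. By compactness, there is $\lambda_0>0$ such that $\dot L$ is bounded below by a positive constant on the collar $\{l\le L\le2l\}$, for all $\lambda\in[0,\lambda_0]$. No solution can therefore enter $B$ from outside.

If the field is bounded, a sufficiently small gradient step could land in $B$ only from the collar. There such a step increases $L$, so it cannot land in $B$ either.

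**Bounds on the logits.** Let $a$ minimize $\theta_a$ and let $b$ maximize it. Then $u_a\le1\le u_b\le1/q_{\min}$. Assumption A bounds $w$ above, so $p_b\ge c_2$ for a constant $c_2>0$. Therefore
$$\dot\theta_a\ge w_a\big[-2+\lambda c_2\big(h'(1)-h'(u_a)\big)\big].$$
The smallest logit decreases at most linearly, and the logits sum to zero. Solutions thus exist for all times.

Moreover, $\theta_b\ge0$ gives $f'(u_a)\le f'(1/q_{\min})+\theta_a$. Hence $u_a\to0$ as $\theta_a\to-\infty$. For constant $\lambda>0$, the bracket is then positive whenever $\theta_a$ is sufficiently negative, and the solution is bounded.

**Property 1.** Exploitability is continuous on the closed simplex and vanishes only at $\pi^\circ$. It is thus bounded below outside $B$. This also proves Remark 4.3.

**Property 2.** The field points outward on $\partial B$, so its unique zero lies in the interior of $B$. A solution starting outside $B$ is bounded and has no zero in its limit set. By the Poincaré–Bendixson theorem, that limit set is a periodic orbit.

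**Property 3.** Only $\lambda\ge\lambda_0$ remains. Along (1),
$$\frac d{dt}\mathrm D^h(\pi_\theta\|q)=\langle Hh'(u),X\rangle-\lambda\|Hh'(u)\|_2^2 .$$
At $\theta^\circ$, we have $X=0$, and $Hh'(u)\ne0$ because $\pi^\circ\ne q$. On some compact neighborhood of $\theta^\circ$, the derivative is thus below a negative constant, uniformly over $\lambda\ge\lambda_0$. No solution can eventually remain in this neighborhood. Decreasing $c$ if necessary completes the proof. ∎

## C Separate Softmax Learners

We use the Hopf bifurcation theorem in the following form (Kielhöfer, 2012, Sections I.8–I.9). Consider a smooth family of vector fields that vanish at $0$. Suppose the linearization at $\lambda=0$ has simple eigenvalues $\pm i$ and no other eigenvalue in $i\mathbb Z$. Suppose also that this pair crosses the imaginary axis at nonzero speed. Then there is a smooth branch of periodic solutions, indexed by their amplitude $r$ and tangent to the linear mode, with $\lambda(r)=O(r^2)$ and period $2\pi+O(r^2)$.

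**Proof of Proposition 4.4.** In policy coordinates, the Euclidean metric on centered softmax logits is
$$G_\pi(z,z')=\sum_a\frac{z_az_a'}{\pi_a^2}-\frac13\Big(\sum_a\frac{z_a}{\pi_a}\Big)\Big(\sum_a\frac{z'_a}{\pi_a}\Big),\qquad z,z'\in\mathcal T.$$
If $\dot\theta=Hs$, then $G_\pi(z,\dot\pi)=\langle z,s\rangle$. Let $Z=\sum_a\exp\theta_a$ for $\theta\in\mathcal T$. Its differential vanishes only at the uniform policy.

**The game.** Fix a nonuniform policy $\pi^\circ=\mathrm{softmax}(\theta^\circ)$. Write
$$\pi^1=\pi^\circ+\xi_1E_1+\xi_2E_2,\qquad\pi^2=\tfrac13\mathbf 1+\zeta_1F_1+\zeta_2F_2,$$
where each basis is orthonormal for $G$ at its base point. Choose $E_1\in\ker dZ(\pi^\circ)$, $F_1\propto(1,-1,0)$ and $F_2\propto(1,1,-2)$.

Let $G(\xi)$ and $\bar G(\zeta)$ be the two metric matrices. Put $g=\partial_1G_{21}(0)$ and $\bar g=\partial_1\bar G_{21}(0)$. Direct differentiation gives $\bar g=-54\sum_aF_1(a)^2F_2(a)\ne0$.

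Let $\nu=1/2$ and $\Lambda=\mathrm{diag}(1,\nu)$. Define $R_0$ by $\langle\pi^1,R_0\pi^2\rangle=\langle\xi,\Lambda\zeta\rangle$, and take $R=R_0+\lambda\theta^\circ\mathbf 1^\top$. Then (3) reads
$$G\dot\xi=\Lambda\zeta-\lambda\nabla\Omega(\xi),\qquad\bar G\dot\zeta=-\Lambda\xi-\lambda\nabla\bar\Omega(\zeta),\tag{10}$$
where $\Omega$ and $\bar\Omega$ are the KL divergences to the base points.

**The periodic branch.** At $\lambda=0$, the linearization is antisymmetric with eigenvalues $\pm i$ and $\pm i/2$. Its derivative in $\lambda$ is symmetric negative definite, so the crossing condition holds. After rescaling the period to $2\pi$, Hopf's theorem gives solutions
$$(\xi_1,\zeta_1)=r(\cos t,-\sin t)+O(r^2),\qquad(\xi_2,\zeta_2)=r^2(a(t),b(t))+O(r^3).$$
The terms of order $r^2$ in the second coordinates of (10) are
$$\dot a-\tfrac12g\sin2t=\nu b,\qquad\dot b+\tfrac12\bar g\sin2t=-\nu a.$$
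Their unique $2\pi$-periodic solution has
$$a(t)=\frac{g\cos2t-\tfrac12\nu\bar g\sin2t}{\nu^2-4}.$$

**The temperature along the branch.** Pair (10) with $(\xi,\zeta)$ and integrate over a period. For a constant $c_3>0$,
$$\oint\langle\xi,G\,d\xi\rangle+\oint\langle\zeta,\bar G\,d\zeta\rangle=-\lambda(r)\big(c_3r^2+O(r^3)\big).\tag{11}$$
Since $H(\mathbf 1-\pi^\circ/\pi^1)=\pi^1-\pi^\circ$ and $\sum_ad\theta^1_a=0$, we have
$$\langle\xi,G\,d\xi\rangle=Z\,d\Big(\sum_a\pi_a^\circ\exp(-\theta^1_a)\Big).$$
Multiplying the first integrand in (11) by $1-Z(\pi^\circ)/Z$ therefore subtracts an exact form and leaves the integral unchanged. By the choice of $E_1$, this factor equals $c_4\xi_2+c_5\xi_1^2+O(r^3)$ with $c_4\neq0$. As $\oint\xi_1^3\,d\xi_1=0$, the first integral is
$$-\frac{c_4r^4}2\int_0^{2\pi}a(t)\sin2t\,dt+O(r^5).$$
Its leading coefficient is nonzero because $\bar g\ne0$. For the second player, $dZ$ vanishes at the base point, so the same argument gives $O(r^5)$.

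Thus (11) yields $\lambda(r)=c_6r^2+O(r^3)$ with $c_6\ne0$. Replacing $(R_0,\lambda)$ by $(-R_0,-\lambda)$ reverses time, so we may assume $c_6>0$. Every small positive temperature then occurs on the branch. Finally, multiplying $(R,\lambda)$ by a fixed small constant brings the payoffs into $[-1,1]$ and only rescales time. ∎

## D Analysis of Anchored REINFORCE

Throughout, $\lambda\le1$ and $\eta\le1/(2M)$. The two lemmas below apply to both players jointly, or to the coordinates of one player. Let $J=De(\theta)$, so that an increment is
$$\Delta=\eta(g+\lambda\mathbf 1)-J^\top e/N.$$
Row $s$ of $J$ equals $\pi(\cdot|s)$ on the block of $s$, and has the entry $-1$ at $\mathrm{pa}(s)$ if $\mathrm{pa}(s)\ne\varnothing$. Unrolling the definition of $e$ gives
$$\theta(s,a)=\log x(s,a)+\sum_{s'\preceq s}e_{s'},\tag{12}$$
where the sum runs over $s$ and its owner's information sets on the way to $s$.

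**Lemma D.1.** *At every step, $\|e\|_2\le2N^{5/2}\eta$, $\|\Delta\|_2\le3N^2\eta$ and $\|\theta-\log x\|_\infty\le b:=\frac32N^3\eta$.*

*Proof.* There are at most $N/2$ information sets, and each is visited at most once in a game. Hence $\|J\|_2^2\le N$ and $\|g\|_2^2\le N$, so $\|g+\lambda\mathbf 1\|_2\le2\sqrt N$.

The coordinates of $J^\top e$ at and after $s$ sum to $e_s$, by telescoping. Thus $e_s^2\le N\|J^\top e\|_2^2$ for each $s$, and $\|J^\top e\|_2^2\ge2\|e\|_2^2/N^2$.

Initially $e=0$. Suppose that $\|e\|_2\le E:=2N^{5/2}\eta$. Then $\|\Delta\|_2\le2\sqrt N\eta+E/\sqrt N\le3N^2\eta$. Completing the square gives
$$\begin{aligned}\|e+J\Delta\|_2^2&\le\|e\|_2^2+2\langle J^\top e,\Delta\rangle+N\|\Delta\|_2^2\\&=\|e\|_2^2-\|J^\top e\|_2^2/N+N\eta^2\|g+\lambda\mathbf 1\|_2^2\\&\le(1-2N^{-3})E^2+4N^2\eta^2=(1-N^{-3})E^2 .\end{aligned}$$
So $\|e+J\Delta\|_2\le E-\eta/\sqrt N$. The Hessian of log-sum-exp has norm at most one. The Taylor remainder of $e$ therefore has norm at most $\|\Delta\|_2^2/2\le\eta/\sqrt N$, which closes the induction. The last claim follows from (12) and Cauchy–Schwarz. ∎

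For a positive realization plan $x'$, define $y=x'/x$ and
$$\Psi(\theta)=\sum_i\psi(\log x_i'-\theta_i),$$
where $i$ ranges over the pairs $(s,a)$.

**Lemma D.2.** *Conditionally on the past,*
$$\mathbb E\,\Psi(\theta+\Delta)\le\Psi(\theta)-\eta\,\Gamma(x',x)+\eta\lambda\sum_i(1-y_i)+M\eta^2\sum_iy_i .$$
*For the coordinates of player 1 alone, replace $\Gamma(x',x)$ by $\mathsf v(x',x^2)-\mathsf v(x^1,x^2)$.*

*Proof.* Let $\hat y=x'\exp(-\theta)$. Since $b\le1/2$, Lemma D.1 gives $|y-\hat y|\le2b\hat y$ and $\hat y\le2y$. Therefore
$$\begin{aligned}\Psi(\theta+\Delta)-\Psi(\theta)&\le\langle\mathbf 1-\hat y,\Delta\rangle+\sum_i\hat y_i\Delta_i^2\\&\le\langle\mathbf 1-y,\Delta\rangle+(9N^5+9N^4)\eta^2\sum_i\hat y_i\\&\le\langle\mathbf 1-y,\Delta\rangle+M\eta^2\sum_iy_i .\end{aligned}$$
Both $x$ and $x'$ are realization plans, so $\sum_a\pi(a|s)y(s,a)=y(\mathrm{pa}(s))$, with $y(\varnothing)=1$. This says that $J(y-\mathbf 1)=0$. The penalty thus contributes nothing to $\langle\mathbf 1-y,\Delta\rangle$.

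By (12), the same identity shows that moving $\theta$ in the direction $y-\mathbf 1$ moves $x$ in the direction $x'-x$. Each player's block of $g$ is an unbiased gradient of that player's payoff, which is affine in its own plan. Hence $\mathbb E\langle y-\mathbf 1,g\rangle=\Gamma(x',x)$, and likewise for one player. ∎

**The initial potential.** We have $\sum_an(s,a)\le n(\mathrm{pa}(s))$, with $n(\varnothing)=N$. Induction gives $x_0(s,a)\ge n(s,a)/N\ge1/N$. Hence
$$\Psi(\theta_0)\le N^2+\sum_i\log(x_{0,i}/x_i').\tag{13}$$

**Proof of Theorem 5.2(b).** Replace $x'$ by $(1-1/T)x'+x_0/T$. This changes the regret by at most $2$, and (13) is then at most $N^2+N\log T$. With $\lambda=M\eta$, the terms in $\sum_iy_i$ cancel in Lemma D.2. Summing over $t$ proves the displayed bound.

If $\eta=N^{-2}T^{-1/2}$, this bound is $O(N^4\sqrt T\log T)$. Otherwise $\sqrt T\le56N^3$, and the trivial bound $2T$ suffices. ∎

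**Proof of Theorem 5.2(a).** Add $\lambda\sum_i\log x_i$, over a player's own pairs, to that player's payoff. The best responses are then unique, positive and continuous in the opponent's plan. Brouwer's theorem gives a fixed point $x^*$. Its first-order conditions are
$$\Gamma(x,x^*)=\lambda\sum_i(1-x_i/x_i^*)\qquad\text{for all plans }x.\tag{14}$$
In particular, its gap is at most $\lambda N$.

Take $x'=x^*$. Applying (14) at $x_0$, with $|\Gamma|\le2$ and $\log z\le z-1$, bounds (13) by $N^2+2/\lambda$.

Let $Q=\sum_i(y_i+1/y_i-2)\ge0$, so that $\sum_iy_i\le Q+2N$. By (14), $\Gamma(x^*,x)=\lambda\sum_i(1/y_i-1)$. Lemma D.2 and $M\eta\le\lambda/2$ now give
$$\mathbb E\,\Psi(\theta+\Delta)\le\Psi-\tfrac12\eta\lambda Q+2MN\eta^2.$$
By Lemma D.1, $y_i+1/y_i\ge(1-b)(\hat y_i+1/\hat y_i)$. Also, $\hat y_i+1/\hat y_i-2\ge\psi(\log\hat y_i)$. Thus $Q\ge\Psi/2-2Nb$, and
$$\mathbb E\,\Psi(\theta+\Delta)\le(1-\eta\lambda/4)\Psi+3MN\eta^2 .$$
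Since $\eta\lambda=\epsilon^4/(1536MN^4)$, the stated values of $t$ satisfy
$$N\,\mathbb E\Psi(\theta_t)\le N\Big(N^2+\frac2\lambda\Big)\exp(-\eta\lambda t/4)+\frac{12MN^2\eta}\lambda\le\frac{\epsilon^2}{16}.$$

Changing the distribution at one information set changes any expected payoff by at most the $\ell_1$ norm of the change. Let $\pi^*$ be the policy of $x^*$, which has logits $\log x^*$. Apply Lemma A.1 at each information set, and then Cauchy–Schwarz:
$$\mathrm{gap}(\pi_t)\le\lambda N+\sum_s\|\pi_t(\cdot|s)-\pi^*(\cdot|s)\|_1\le\frac\epsilon2+2\sqrt{N\Psi(\theta_t)} .$$
Taking expectations and using Jensen's inequality completes the proof. ∎
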